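# Structural pursuit over many undirected graphs: failure of the oracle likelihood estimator and an efficient replacement

Claude

*Autonomous unpublished manuscript*

**Summary**

Joint estimation of $L$ Gaussian graphical models, each with $p$ nodes and $n$ observations, is commonly judged against the oracle estimator. This estimator maximizes the likelihood given the true zeros and the true element-wise clusters of the precision matrices. We determine how large $L$ can be before this benchmark breaks down, and we replace it. Throughout, eigenvalues are bounded away from zero and infinity.

For graphs of bounded degree, the oracle estimator is entrywise consistent whenever $pL=o(n^2)$. The exponent is sharp. For every $\delta>0$ there are about $n^{2+\delta}$ serially ordered graphs on three nodes, with $O(\log n)$ break points, for which it is inconsistent, although estimating each graph separately is uniformly consistent. Selection by the $L_0$-constrained likelihood over a serial graph meets the same barrier.

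We then construct a polynomial-time estimator without this defect. Given the structure, it is exactly unbiased, and every linear contrast is asymptotically normal with the oracle Cramér–Rao variance. This holds for arbitrary clusters and for degree at most $d$, provided $d^4+d^2\log(npL)=o(n)$. No incoherence condition is needed. The same limit law holds for unknown structure when nonzero entries and differences exceed a multiple of $d\{\log(npL)/n\}^{1/2}$.

Key Words: Element-wise clustering, incidental parameters, multiple networks, negative transfer, oracle efficiency.

## 1 Introduction

Networks observed under related conditions may agree in some connections and differ in others. Zhu, Shen and Pan [24] model this by letting each entry of the precision matrix have its own clusters of conditions. They aim to recover the zeros and the clusters, and then to estimate as accurately as if both were known, with a number of parameters exponential in the sample size. Their target is the oracle maximum likelihood estimator. Related likelihood methods appear in [4, 7, 23], and minimax rates for element-wise sharing in linear regression are obtained in [12].

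Existing theory does not say whether the oracle estimator is accurate in this regime. Analyses in the Frobenius norm [7, 10, 21] require $n$ to exceed the number of nonzero parameters. Entrywise analyses [6, 13, 18] involve the inverse of a restricted Hessian in the maximum norm, which eigenvalue bounds do not control. The failures studied in [8] concern $L_1$-regularization rather than the oracle estimator.

Classical theory suggests that the oracle estimator should be safe. When one parameter is shared by $L$ strata, the incidental parameters [15] cause a bias of order $1/n$. This spoils efficiency for large $L$, but under the usual regularity conditions it does not spoil consistency as $n\to\infty$ [11].

We show that element-wise clustering behaves differently. Clusters of different entries can overlap without coinciding, and the likelihood can multiply the bias at each overlap. A bias of order $1/n$ can grow in this way to $L^{\gamma}/n$, for any $\gamma<1/2$. Imposing correct constraints can therefore turn a consistent estimator into an inconsistent one. An upper bound shows that the exponent $1/2$ cannot be exceeded. For fixed $p$ and a serial graph, we also find the order of the largest $L$ at which the $L_0$-constrained likelihood always recovers the structure.

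The aim of [24] can nevertheless be met. We estimate every entry, including the zero entries, by an exactly unbiased local statistic, and project these statistics onto the structure. The key fact is that their nonlinear remainders are nearly orthogonal, however large $pL$ is. The resulting estimator attains the information bound of the true submodel. By comparison, the variances of the entrywise estimators in [9, 19] do not exploit known zeros or equalities, and the bounds on their remainders do not decrease under averaging over a cluster.

Several ingredients are borrowed. Second-order likelihood expansions in growing dimension go back to [17]. Least-squares projections over graded meshes are known to have large maximum norm in some finite element problems [16]. Unbiased inverse-Wishart estimates are used for decomposable graphs in [22], and local marginal estimates in [14]. Weighted least squares for linear covariance structures and sample splitting are classical [1, 2].

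Section 2 gives the model and the estimator, and Section 3 the algorithms. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Proposed method

### 2.1 Sparseness and clustering structures

We observe $L$ independent samples. The $l$th consists of $n$ independent draws from $\mathcal N(0,\Sigma_l)$ in $\mathbb R^p$, with second-moment matrix $S_l$ and precision matrix $\Omega_l=\Sigma_l^{-1}=(\omega_{jkl})$. Unknown means cost one observation per sample and rescale the likelihood estimators by a common factor $1+O(1/n)$. This affects none of the conclusions.

Let $N=pL$. Let $\mathbb S$ be the space of symmetric $N\times N$ block-diagonal matrices with $L$ blocks of size $p$, with inner product $\langle B,B'\rangle=\mathrm{tr}(BB')$. We regard $\Sigma,\Omega,S$ as elements of $\mathbb S$ and put $W=S-\Sigma$. Up to a constant, the log-likelihood is $n/2$ times

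$$\ell(\Theta)=\log\det\Theta-\langle S,\Theta\rangle. \tag{1}$$

For each pair $j<k$, a prior graph $\mathcal E_{jk}$ on $\{1,\dots,L\}$ lists the candidate equalities. The *serial graph* joins $l$ to $l+1$. Let $V$ be the space of all $\Theta\in\mathbb S$ whose off-diagonal entries satisfy

- $\theta_{jkl}=0$ whenever $\omega_{jkl}=0$;
- $\theta_{jkl}=\theta_{jkl'}$ whenever $(l,l')\in\mathcal E_{jk}$ and $\omega_{jkl}=\omega_{jkl'}$.

A *cluster* is a maximal set of nonzero entries tied by these equalities. As in [24], diagonal entries are unconstrained, so each is a cluster of size one. A *break* is an edge of some $\mathcal E_{jk}$ across which the entry changes. The *resolution* $\eta$ is the smallest magnitude of a nonzero off-diagonal entry or of a change at a break. We set $\eta=1$ if there are none.

**Assumption A:** The eigenvalues of $\Sigma$ lie in $[1/K,K]$, and the graph of each $\Omega_l$ has degree at most $d$, where $d\ge1$.

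The constant $K$ is fixed, while $p,L,d,\eta$ may vary with $n$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $K$. We write

$$\varepsilon=\{\log(nN)/n\}^{1/2}.$$

For $F\in\mathbb S$, let $\Pi F$ be the unique $B\in V$ such that $\Sigma B\Sigma-F$ is orthogonal to $V$. The map $\Pi$ is self-adjoint, and $\|\Pi F\|_F\le K^2\|F\|_F$. The Cramér–Rao bound for $\langle F,\Omega\rangle$ in the model $V$ is

$$v(F)=\frac2n\langle F,\Pi F\rangle=\frac2n\max_{B\in V}\{2\langle F,B\rangle-\mathrm{tr}(B\Sigma B\Sigma)\}. \tag{2}$$

For an entry in a cluster of size $s$, this is of exact order $1/(ns)$.

### 2.2 Projection of unbiased local estimates

Regard the $L$ graphs as one graph on $N$ nodes. Let $\mathcal N_j$ consist of node $j$ and its neighbors. For any $j,k$ in the same block, adjacent or not, put $A_{jk}=\mathcal N_j\cup\mathcal N_k$. From $n_1$ observations per sample, with second-moment matrix $S^{(1)}$, define

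$$T_{jk}=\frac{n_1-|A|-1}{n_1}\,\big[(S^{(1)}_{AA})^{-1}\big]_{jk},\qquad A=A_{jk}. \tag{3}$$

Given a positive definite pilot estimate $\tilde\Sigma$ from other observations, the proposed estimator is

$$\tilde\Omega=\arg\min_{\Theta\in V}\big\|\tilde\Sigma^{1/2}(\Theta-T)\tilde\Sigma^{1/2}\big\|_F^2. \tag{4}$$

The entries of $T$ at non-edges have mean zero. They act as control variates, and supply the information contained in the known zeros.

## 3 Computation

**Algorithm 1 (Known structure):**

**Step 1.** (Splitting) Divide each sample into parts of sizes $n_0$ and $n_1=n-n_0$, where $n_0=\lceil d\{n\log(nN)\}^{1/2}\rceil$.

**Step 2.** (Pilot) Compute (3) from the first part, with $n_0$ in place of $n_1$. Set its non-edge entries to zero, and truncate its eigenvalues to $[1/K,K]$. Let $\tilde\Sigma$ be the inverse of the result.

**Step 3.** (Projection) Compute (3) from the second part and solve (4).

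Step 3 is a linear system with condition number at most $K^4$. Each conjugate gradient iteration takes $O(Lp^3)$ operations.

For unknown structure we first apply the linear program of [3]. Put $M=K(d+1)^{1/2}$, $\lambda=C_0M\varepsilon$ and $\tau=2M\lambda$, where $C_0$ is a sufficiently large constant depending on $K$.

**Algorithm 2 (Unknown structure):**

**Step 1.** (Initial estimate) Estimate the $j$th column of each $\Omega_l$ by

$$\arg\min\{\|x\|_1:\ \|S_lx-e_j\|_\infty\le\lambda\}. \tag{5}$$

**Step 2.** (Pursuit) For $j<k$, declare an entry zero if its estimate is at most $\tau$ in magnitude. Declare two entries joined in $\mathcal E_{jk}$ equal if their estimates differ by at most $2\tau$.

**Step 3.** (Estimation) Run Algorithm 1 with the declared structure.

## 4 Theory

### 4.1 The oracle estimator

**Definition 1 (Oracle estimator)** *The oracle estimator $\hat\Omega^o$ maximizes (1) over the positive definite matrices in $V$.*

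This is the oracle estimator of [24] when the prior graph is consistent in their sense, as it is in all our examples.

**Theorem 1** *(Consistency) Under Assumption A, for arbitrary prior graphs, suppose that $d^3N=o(n^2)$. Then $\hat\Omega^o$ exists with probability tending to one, and*

$$\|\hat\Omega^o-\Omega\|_{\max}=O_P\big(\varepsilon+d^{3/2}N^{1/2}/n\big).$$

The second term cannot be improved by any power of $L$, uniformly over all fixed $K$.

**Theorem 2** *(Failure) For each $\gamma\in(0,1/2)$ there are constants $K,\eta_0,c,C>0$ with the following property. Let $L=L_n$ satisfy $L^\gamma\ge n^{1/2}\log n$, and use the serial graph. There are $3\times3$ matrices $\Omega_1,\dots,\Omega_L$ satisfying Assumption A, with $\eta\ge\eta_0$ and at most $C\log n$ breaks, such that*

$$\mathbb P\Big(\max_{j\ne k,\,l}|\hat\omega^o_{jkl}-\omega_{jkl}|\ge c\min\{1,L^\gamma/n\}\Big)\to1 .$$

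Fix $\delta>0$. For $L\asymp n^{1+\delta}$, the oracle estimator can converge polynomially more slowly than $n^{-1/2}$. For $L\asymp n^{2+\delta}$, it can be inconsistent. In both cases the separate estimates $S_l^{-1}$ have maximum error $O_P(\{\log n/n\}^{1/2})$. Any procedure that equals the oracle estimator with probability tending to one shares this failure.

The failure requires clusters that differ between entries. If $p$ is fixed and all entries share one partition of the graphs, the error is $O_P(\varepsilon)$ whenever $\log L=o(n)$; see Lemma 1(i). In particular, Theorem 2 has no counterpart for $p=2$.

### 4.2 Reconstruction by the constrained likelihood

Consider the serial graph. Let $d_0$ and $g_0$ be the true numbers of nonzero entries with $j<k$ and of breaks. For $D\ge d$, define

$$\hat\Omega^{\ell_0}=\arg\max\{\ell(\Theta):\ \Theta\succ0\text{ has at most }d_0\text{ such nonzeros, at most }g_0\text{ breaks, and degree at most }D\}. \tag{6}$$

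For $D=p-1$ the last constraint is void, and (6) is the estimator (13) of [24] at its ideal tuning.

**Theorem 3** *(Threshold for reconstruction)*

*(i) Under Assumption A, $\mathbb P(\hat\Omega^{\ell_0}=\hat\Omega^o)\to1$, and the true zeros and breaks are recovered with probability tending to one, provided that $D\varepsilon\to0$ and*

$$\frac{\log(nN)}n+\frac{d^3N}{n^2}=o(\eta^2/d). \tag{7}$$

*(ii) There is an absolute constant $C$ with the following property. Let $\eta\in(0,1/4]$ and $L\ge C(n^2\eta^2+n\log n)$. There is a model with $p=2$, $K=5$, resolution $\eta$ and at most two breaks in which, with probability tending to one, some matrix feasible for (6) has larger likelihood than every matrix in $V$. On this event, no choice of the two budgets in (6) yields the true structure.*

Thus, for fixed $p$ and $\eta^2\gg\log(nL)/n$, the worst-case threshold is $L\asymp n^2\eta^2$.

With $\eta$ fixed and $L=n^3$, the model in (ii) satisfies condition (20) of [24]. Corollary 2 of that paper therefore needs a further restriction on $L$. The proof of its Theorem 4 uses a lower bound on the separation that is proportional to the number of nonzero parameters divided by $n$, and this requirement does not appear in their condition (20).

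### 4.3 Efficiency of the proposed method

Let $\tilde v(F)$ denote (2) with $\tilde\Sigma$ in place of $\Sigma$.

**Theorem 4** *(Oracle efficiency) Under Assumption A, for arbitrary prior graphs, suppose that $d^4+d^2\log(nN)=o(n)$. The output of Algorithm 1 has the following properties.*

*(a) For all large $n$, $\mathbb E\tilde\Omega=\Omega$.*

*(b) Uniformly over all $F\in\mathbb S$ with $v(F)>0$,*

$$\frac{\mathrm{Var}\langle F,\tilde\Omega\rangle}{v(F)}\to1,\qquad \frac{\tilde v(F)}{v(F)}\to_P1,\qquad \frac{\langle F,\tilde\Omega-\Omega\rangle}{v(F)^{1/2}}\to_d\mathcal N(0,1).$$

*(c) Suppose also that $d^2\{d+\log(nN)\}^2\log(nN)\le n$. With probability tending to one, all entries satisfy*

$$|\tilde\omega_{jkl}-\omega_{jkl}|\le C\Big\{\frac{\log(nN)}{n\,s_{jkl}}\Big\}^{1/2},$$

*where $s_{jkl}$ is the size of the cluster containing the entry. Zero entries are estimated exactly.*

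**Corollary 1** *(Unknown structure) Under the conditions of Theorem 4, suppose that $\eta>4\tau$, which is of order $d\varepsilon$. Then Algorithm 2 recovers $V$ with probability tending to one. Its output satisfies the last two limits in (b). It also satisfies (c) under the additional condition stated there.*

For bounded degree and fixed resolution, Corollary 1 gives exact recovery and efficient confidence intervals whenever $\log(pL)=o(n)$. The standard error of an entry may then be as small as $(nL)^{-1/2}$, which can be below every power of $1/n$.

### 4.4 An illustrative example

The model behind Theorem 2 has consecutive blocks of $1,q^2,q^4,\dots,q^{2J}$ graphs, for a large constant $q$. The entries $(1,2)$ and $(1,3)$ break at alternate block boundaries, so each block shares one entry with its predecessor and the other with its successor.

The last block estimates its shared entry with very small variance, but its free diagonals cause a bias of order $1/n$. The preceding block is much shorter and must accept most of this bias. It compensates by moving its other entry, to which its likelihood is less sensitive, by an amount of order $q/n$. The block before it must accept that error in turn.

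After $J$ steps the error is at least of order $(q/25)^J/n$, until it reaches a constant, while $L$ is of order $q^{2J}$. The estimator (4) uses nearly the same weights, but its inputs have no bias to amplify.

## 5 Discussion

Reproducing the oracle likelihood estimator and attaining the oracle information bound are different goals when there are many graphs. Beyond $L\approx n^2$, the first can lead to inconsistency, whereas the second remains attainable.

Theorems 2 and 3(ii) are worst-case statements, and the constant $K$ in Theorem 2 grows as $\gamma$ approaches $1/2$. We have not determined the critical exponent for a fixed $K$. Theorem 3 concerns the exact $L_0$-constraints, not their truncated $L_1$ surrogate. The powers of $d$ are not optimized, and the algorithms use upper bounds on $K$ and $d$. Exact unbiasedness relies on normality, and we do not know whether Theorem 4 has a counterpart for other distributions.

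## 6 Appendix

Write $\|\cdot\|_r$ for the $L^r$-norm of a random variable, $\circ$ for the entrywise product, and $\varepsilon_0=(\log n/n)^{1/2}$. We use three facts.

First, for $B\in\mathbb S$, the variable $\langle B,W\rangle$ is distributed as $\sum_i\lambda_i(\chi^2_{n,i}/n-1)$. Here the chi-squares are independent and the $\lambda_i$ are the eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}$. Its variance is $2\,\mathrm{tr}(B\Sigma B\Sigma)/n$, and Bernstein's inequality gives

$$\|\langle B,W\rangle\|_r\le C\|B\|_F(r/n)^{1/2},\qquad 2\le r\le n. \tag{8}$$

Suppose $\varepsilon\to0$, and take $r$ to be a multiple of $\log(nN)$. By Markov's inequality, any fixed family of at most $N^4$ such variables obeys $|\langle B,W\rangle|\le C\|B\|_F\,\varepsilon$ simultaneously, with probability at least $1-n^{-3}$.

Second, by [20], if $\mathbb E(Y'\mid Y)=0$ and $r\ge2$, then

$$\|Y+Y'\|_r^2\le\|Y\|_r^2+(r-1)\|Y'\|_r^2. \tag{9}$$

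Third, $(\Omega+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+Q(\Delta)$, where $Q(\Delta)=\Sigma\Delta(\Omega+\Delta)^{-1}\Delta\Sigma$. By strict concavity of $\ell$, a positive definite $\Omega+\Delta$ with $\Delta\in V$ is the oracle estimator if and only if

$$\Delta=\Delta_1+\Pi Q(\Delta),\qquad \Delta_1=-\Pi W. \tag{10}$$

**Proof of Theorem 1:** Each entry of $\Delta_1$ has the form $\langle B,W\rangle$ with $\|B\|_F\le K^2$. Hence $\|\Delta_1\|_{\max}=O_P(\varepsilon)$, and each entry has fourth moment at most $C/n^2$. Put $b=\|\Delta_1^2\|_F$. Then

$$\mathbb Eb^2\le Cn^{-2}\sum_{j,k}|\mathcal N_j\cap\mathcal N_k|^2\le Cd^3N/n^2 .$$

We may therefore work on the event $b\le1/(64K^{10})$.

Let $Z\in V$ satisfy $\|Z\|_F\le8K^5b$, and put $\Delta=\Delta_1+Z$. Then $\|\Delta\|_{op}\le b^{1/2}+8K^5b\le1/(2K)$. Consequently

$$0\preceq\Delta(\Omega+\Delta)^{-1}\Delta\preceq2K\Delta^2\preceq4K(\Delta_1^2+Z^2),$$

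and $\|\Pi Q(\Delta)\|_F\le4K^5(b+\|Z\|_F^2)\le8K^5b$. Brouwer's theorem now gives a solution of (10), with

$$\hat\Omega^o=\Omega+\Delta_1+Z,\qquad(\hat\Omega^o)^{-1}=\Sigma-\Sigma\Delta_1\Sigma+Z',\qquad\|Z\|_F+\|Z'\|_F\le Cb. \tag{11}$$

The theorem follows. □

**Lemma 1** *Let $p$ be fixed, and let Assumption A hold.*

*(i) Suppose the graphs split into groups such that every off-diagonal cluster consists of one entry over one whole group. If $\log L=o(n)$, then $\|\hat\Omega^o-\Omega\|_{\max}\le C\varepsilon$ with probability at least $1-n^{-3}$ for large $n$.*

*(ii) Suppose there are $m\le n^{c_0}$ graphs with a common covariance $\Sigma_*=(\sigma_{jk})$, and each off-diagonal entry forms one cluster. Then, with probability at least $1-n^{-2}$ for large $n$, all $j\ne k$ satisfy*

$$\hat\omega^o_{jk}=\omega_{jk}+\frac{\beta_{jk}}n+O\Big(\frac{\varepsilon_0}{\sqrt m}+\varepsilon_0^3\Big),\qquad\beta_{jk}=2\sigma_{jk}\big[(\Sigma_*\circ\Sigma_*)^{-1}\big]_{jk}. \tag{12}$$

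*The constants depend only on $p,K,c_0$. For a $2\times2$ precision matrix with both diagonal entries $a$ and off-diagonal entry $\theta$, one has $\beta_{12}=2\theta^3/(a^2+\theta^2)$.*

**Proof:** (i) The map $\Pi$ acts on each group separately. Consider a group of $m$ graphs, and let $\max_l\|F_l\|_F\le1$. Then $\|\Pi F\|_F\le K^2\sqrt m$ on the group, so the common off-diagonal part $B$ of its blocks has $\|B\|_F\le K^2$. The diagonal $x_l$ of the $l$th block solves

$$(\Sigma_l\circ\Sigma_l)x_l=\mathrm{diag}(F_l-\Sigma_lB\Sigma_l),$$

and $\Sigma_l\circ\Sigma_l\succeq K^{-2}I$. Thus $\Pi$ is bounded in the norm $\max_l\|\cdot\|_F$, uniformly in $m$.

On the event $\|W\|_{\max}\le C\varepsilon$, the map $Z\mapsto\Pi Q(\Delta_1+Z)$ therefore preserves a ball of radius $O(\varepsilon^2)$ in this norm. By Brouwer's theorem, $\Delta=\hat\Omega^o-\Omega$ equals $\Delta_1+O(\varepsilon^2)$ blockwise. This proves (i).

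(ii) Put $\Omega_*=\Sigma_*^{-1}$ and $P=\Sigma_*\circ\Sigma_*$, and let a bar denote the average over $l$. Then

$$(\Pi F)_l=\Omega_*\bar F\Omega_*+\mathrm{Diag}\{P^{-1}\mathrm{diag}(F_l-\bar F)\}.$$

Indeed, the corresponding residuals have zero diagonal and zero average.

By (8), $\bar W=O(\varepsilon_0/\sqrt m)$. Put $x_l=P^{-1}\mathrm{diag}(W_l)$. Part (i) gives $\Delta_l=-\mathrm{Diag}(x_l)+O(\varepsilon_0/\sqrt m+\varepsilon_0^2)$. By (10), the off-diagonal part of $\Delta_l$ is that of $\Omega_*(\bar Q-\bar W)\Omega_*$. Its $(j,k)$ entry is thus

$$\sigma_{jk}\,m^{-1}\sum_lx_{lj}x_{lk}+O(\varepsilon_0/\sqrt m+\varepsilon_0^3).$$

Since $\mathrm{Cov}(\mathrm{diag}\,W_l)=2P/n$, we have $\mathbb E\,x_lx_l^T=2P^{-1}/n$. By (8) and (9), with $r$ a multiple of $\log n$, the average deviates from its mean by $O\{(\log n)^{3/2}/(n\sqrt m)\}$ with the required probability. This proves (12). The formula for $2\times2$ matrices follows by substitution. □

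**Proof of Theorem 2:** Fix an integer $q\ge75$ with $q/25\ge q^{2\gamma}$, and put $\rho=25/q\le1/3$. A small constant $t$ will be chosen depending on $q$, and then a small constant $\delta$ depending on $(q,t)$. Constants may depend on $(q,t)$, except that $C_q$ depends on $q$ only.

*Construction.* Let

$$J=\min\{\lfloor\log(L/2)/(2\log q)\rfloor,\ \lceil\log n\rceil\}.$$

Take consecutive blocks $i=0,\dots,J$ of $m_i=q^{2i}$ identical graphs. All remaining graphs have identity precision matrix and play no role.

Let $\nu_i=2$ for even $i$ and $\nu_i=3$ for odd $i$. Choose $z_i\in[t,2t]$ when $\lfloor i/2\rfloor$ is even, and $z_i\in[3t,4t]$ otherwise. Choose $r_i$ with $(-1)^ir_i\in[1/4,1/2]$. In block $i<J$, with the nodes ordered as $(1,\nu_i,\nu_{i+1})$, the precision matrix is

$$\begin{pmatrix}1&(z_i,z_{i+1})\\(z_i,z_{i+1})^T&\Gamma_i^{-1}\end{pmatrix},\qquad\Gamma_i=\begin{pmatrix}1&r_iq\\r_iq&q^2\end{pmatrix}.$$

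In block $J$, the nodes $1,\nu_J$ have diagonal entries $2z_J$ and off-diagonal entry $z_J$. The third node is isolated with unit variance.

The cluster of $z_0$ is block $0$. For $i\ge1$, the cluster of $z_i$ consists of blocks $i-1$ and $i$. The entry $(2,3)$ alternates in sign, so it has one cluster in each block $i<J$. Generic choices make all cluster values distinct. For small $t$, Assumption A holds with $K=K(q,t)$, the resolution is at least $\min\{t,1/(4q)\}$, and there are $O(J)$ breaks.

*Blockwise estimates.* Let $V'\supset V$ be obtained by dropping the ties between blocks, and let $\check\Omega$ maximize $\ell$ over $V'$. For $1\le i\le J$, let $f_i$ be the difference between its two estimates of $z_i$, from blocks $i$ and $i-1$.

Apply Lemma 1 to each block. In a block $i<J$, we have $\sigma_{12},\sigma_{13}=O(t)$, and the corresponding entries of $(\Sigma_*\circ\Sigma_*)^{-1}$ are $O(t^2)$. Hence $|\beta_{12}|,|\beta_{13}|\le C_qt^3$. In block $J$, $\beta=2z_J/5\ge2t/5$. With probability tending to one, $\check\Omega$ is within $C\varepsilon_0$ of $\Omega$ on all blocks, and

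$$|f_i|\le\frac{2C_qt^3}n+C(\varepsilon_0q^{-i}+\varepsilon_0^3)\quad(i<J),\qquad|f_J|\ge\frac{2t/5-C_qt^3}n-C(\varepsilon_0q^{-J}+\varepsilon_0^3). \tag{13}$$

*Reduction to a recursion.* Let $e$ be the largest off-diagonal error of $\hat\Omega^o$, and suppose $e\le\delta$. Given the off-diagonal entries, the diagonal of $\hat\Omega^o_l$ is the unique solution of $\mathrm{diag}(\Theta^{-1})=\mathrm{diag}(S_l)$. The Jacobian at the truth is $-\Sigma_l\circ\Sigma_l$. By the implicit function theorem, the diagonal errors on all blocks are at most $C(\delta+\varepsilon_0)$.

Put $\Delta=\hat\Omega^o-\check\Omega$, and define the symmetric bilinear forms

$$h_l(B,B')=\mathrm{tr}\{(\hat\Omega^o_l)^{-1}B\,\check\Omega_l^{-1}B'\}.$$

Subtracting the two sets of likelihood equations gives

$$\sum_lh_l(\Delta_l,B_l)=0\quad\text{for all }B\in V. \tag{14}$$

For small $t,\delta$ and large $n$, the quadratic form $h_l$ in a block $i<J$ lies within factors $1\pm1/20$ of $\mathrm{tr}(\Sigma^0B\Sigma^0B)$, where $\Sigma^0=\mathrm{Diag}(1,\Gamma_i)$. Let $w$ hold the two off-diagonal entries in the first row of $B$. The minimum of this reference form over all other entries is $2w^T\Gamma_iw$.

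Let $u_i$ and $v_i$ be the entries $(1,\nu_i)$ and $(1,\nu_{i+1})$ of $\Delta$ in block $i$. The diagonals and the entry $(2,3)$ are not tied across blocks, so they can be eliminated from (14) by taking a Schur complement in each block. Schur complements preserve inequalities between quadratic forms. In the coordinates $(u_i,qv_i)$, block $i<J$ therefore contributes a form with matrix $2m_iH^i$, where $H^i$ lies within factors $1\pm1/20$ of $\left(\begin{smallmatrix}1&r_i\\r_i&1\end{smallmatrix}\right)$.

In particular, all entries of $H^i$ are at most $2$ in magnitude, and $|H^i_{12}|\ge1/6$. In block $J$, the covariance of the two linked nodes has eigenvalues at least $1/(12t)$. For small $t,\delta$, this block contributes $2m_JH^Ju_J^2$ with $H^J\ge1$.

Take $B$ in (14) to be the indicator of the cluster of $z_i$. For $1\le i<J$ this gives

$$H^i_{11}u_i+H^i_{12}\,qv_i=-q^{-1}\big(H^{i-1}_{21}u_{i-1}+H^{i-1}_{22}\,qv_{i-1}\big).$$

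For $i=J$, the left side is replaced by $H^Ju_J$. Moreover, $v_{i-1}-u_i=f_i$.

Put $s_i=|u_i|+q|v_i|$. For $1\le i<J$, we obtain $|u_i|\le s_{i-1}/q+|f_i|$ and $q|v_i|\le12|u_i|+12s_{i-1}/q$. Hence $s_i\le\rho s_{i-1}+13|f_i|$. Also $|f_J|\le|u_J|+|v_{J-1}|\le3s_{J-1}/q$. Therefore

$$|f_J|\le\rho^Js_0+13\sum_{i=1}^{J-1}\rho^{J-i}|f_i| .$$

*Conclusion.* Insert (13), and use $\sum_{i<J}\rho^{J-i}\le1/2$ and $\sum_{i=1}^{J}\rho^{J-i}q^{-i}\le\rho^J$. This yields

$$(2t/5-14C_qt^3)/n\le\rho^J(s_0+C\varepsilon_0)+C\varepsilon_0^3 .$$

Choose $t$ so that the left side is at least $t/(5n)$. We have $\varepsilon_0^3=o(1/n)$ and $s_0\le(1+q)(e+C\varepsilon_0)$. Thus, whether or not $e\le\delta$,

$$e\ge\min\{\delta,\ c\rho^{-J}/n-C\varepsilon_0\}$$

with probability tending to one.

If $J=\lceil\log n\rceil$, then $\rho^{-J}\ge n$. Otherwise $\rho^{-J}\ge q^{2\gamma J}\ge\{L/(2q^2)\}^\gamma$. Finally, $\varepsilon_0=o(L^\gamma/n)$ by assumption. This completes the proof. □

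**Proof of Theorem 3:** For positive definite $\Theta_0$ and $\Theta=\Theta_0+\Delta$,

$$\ell(\Theta_0)-\ell(\Theta)=\mathcal D+\langle S-\Theta_0^{-1},\Delta\rangle,\qquad\mathcal D=\sum_i\{\mu_i-\log(1+\mu_i)\}, \tag{15}$$

where the $\mu_i$ are the eigenvalues of $\Theta_0^{-1/2}\Delta\Theta_0^{-1/2}$. Suppose $\|\Theta_0\|_{op}\le2K$ and $\|B\|_{op}\le1/(4K)$. Minimizing $\mathcal D-\langle B,\Delta\rangle$ over $\Theta$ gives

$$\mathcal D-\langle B,\Delta\rangle\ge\langle B,\Theta_0\rangle+\log\det(I-\Theta_0^{1/2}B\Theta_0^{1/2})\ge-4K^2\|B\|_F^2. \tag{16}$$

(i) Take $\Theta_0=\hat\Omega^o$ and $U=S-\Theta_0^{-1}$, which is orthogonal to $V$. By (7) and the proof of Theorem 1, we may assume that (11) holds, that $\|\Theta_0\|_{op}\le2K$, and that $\|\Theta_0-\Omega\|_{\max}\le\eta/4$. In particular, $\Theta_0$ has exactly the true zeros and breaks.

Let $\Theta\notin V$ be feasible. Let $g\ge1$ be its total number of false nonzeros and false breaks. The budgets force it to miss at least $g$ true nonzeros and breaks in total.

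*Noise.* For each pair $j<k$, cut $\{1,\dots,L\}$ into intervals at the breaks of both $\Omega$ and $\Theta$. Discard the intervals that are entire true clusters, and those on which both matrices vanish. At most $2g$ intervals remain over all pairs.

Let $U'$ equal the average of the corresponding entry of $U$ on each remaining interval, and zero elsewhere. The matrix $\Delta$ is constant on every interval, and $U$ is orthogonal to $V$. Hence $\langle U,\Delta\rangle=\langle U',\Delta\rangle$.

By (11), $U=(W+\Sigma\Delta_1\Sigma)-Z'$. For the normalized symmetric indicator $B$ of an interval,

$$\langle B,W+\Sigma\Delta_1\Sigma\rangle=\langle B-\Pi(\Sigma B\Sigma),W\rangle .$$

There are at most $N^2$ such indicators. By (8), these quantities are all at most $C\varepsilon$ in magnitude, with probability tending to one. Each row of $U'$ meets at most $D+d$ remaining intervals. Simultaneously for all feasible $\Theta$, we obtain

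$$\|U'\|_F^2\le C(g\varepsilon^2+b^2),\qquad\|U'\|_{op}\le C(D\varepsilon+b).$$

*Signal.* Each missed nonzero or break provides a position $(j,k,l)$ at which $|\Delta_{jkl}|\ge\eta/4$. A position is provided at most three times, so there are $g'\ge g/3$ distinct positions. Those in graph $l$ are true edges of one of the graphs $l-1,l,l+1$.

Let $E$ be the symmetric matrix equal to the sign of $\Delta$ at these positions and zero elsewhere. Then $\langle E,\Delta\rangle\ge g'\eta/2$, $\|E\|_F^2=2g'$ and $\|E\|_{op}\le3d$.

Apply (16) with $B=\alpha E-U'$, where $\alpha=c_1\eta/d$ and $c_1$ is small. Together with (15), this gives

$$\ell(\Theta_0)-\ell(\Theta)\ge g'(\alpha\eta/2-16K^2\alpha^2)-8K^2\|U'\|_F^2\ge cg\eta^2/d-C(g\varepsilon^2+b^2).$$

By (7), this is positive for all $g\ge1$, with probability tending to one.

(ii) Let $m=\lceil C_1(n^2\eta^2+n\log n)\rceil$ for a large constant $C_1$. Take $L-2m-1$ identity matrices, followed by $m$ copies of the first matrix below, $m$ copies of the second, and one copy of the third:

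$$\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad\begin{pmatrix}3&1+\eta\\1+\eta&3\end{pmatrix}.$$

Let $\check\Omega$ be the oracle estimator computed separately on these four blocks. Let $\check\theta_1,\check\theta_2$ be its off-diagonal values on the two blocks of size $m$. Their bias coefficients in (12) are $2/5$ and $1/5$. Since $\varepsilon_0/\sqrt m\le1/(n\sqrt{C_1})$, we have $\check\theta_1-\check\theta_2\ge1/(10n)$ with probability tending to one.

Any $\Theta\in V$ has one off-diagonal value on both blocks. It therefore differs from $\check\Omega$ by at least $1/(20n)$ on $m$ graphs. Apply (15) with $\Theta_0=\check\Omega$, for which the linear term vanishes. This gives $\ell(\Theta)\le\ell(\check\Omega)-cm/n^2$.

Now change only the last graph of $\check\Omega$, giving it diagonal entries $3$ and off-diagonal entry $\check\theta_2$. The result is feasible for (6), since one break has merely been moved. By (15), its likelihood is at least $\ell(\check\Omega)-C(\eta^2+\varepsilon_0^2)$. The constants $c,C$ do not depend on $C_1$, so this exceeds $\ell(\check\Omega)-cm/n^2$ for large $C_1$.

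Finally, any budgets that admit the true structure also admit this matrix. This completes the proof. □

In the next lemma and the proof of Theorem 4, $W=S^{(1)}-\Sigma$.

**Lemma 2** *Under Assumption A, define $R$ by $T=\Omega-\Omega W\Omega+R$. If $r\ge2$ and $n_1\ge C(d+r)$, then $\mathbb ET=\Omega$ and, for every $G\in\mathbb S$,*

$$\max_{j,k}\|R_{jk}\|_r\le\frac{C(d+r)}{n_1},\qquad\|\langle G,R\rangle\|_r\le\frac{C\,d\,r\,(d+r)}{n_1}\|G\|_F .$$

**Proof:** *Single entries.* Let $A=A_{jk}$, $P=(\Sigma_{AA})^{-1}$ and $\hat P=(S^{(1)}_{AA})^{-1}$. Columns $j$ and $k$ of $\Omega$ are supported in $A$, so their restrictions to $A$ are the corresponding columns of $P$. Expanding $\hat P$ around $P$ gives

$$R_{jk}=(PW_{AA}\hat PW_{AA}P)_{jk}-(|A|+1)\hat P_{jk}/n_1 .$$

The operator norm of a symmetric matrix on $\mathbb R^A$ is at most twice the largest absolute value of its quadratic form on a fixed net of $9^{|A|}$ unit vectors. Take moments of order $s=\lceil4r\rceil+|A|$, so that the net contributes a factor of at most $9$. By (8), $\|W_{AA}\|_{op}$ has $L^s$-norm at most $C\{(d+r)/n_1\}^{1/2}$.

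For a unit vector $u$, the variable $u^T\hat Pu$ is distributed as $u^TPu\cdot n_1/\chi^2_\nu$, where $\nu=n_1-|A|+1$. Also $\mathbb E(\chi^2_\nu)^{-s}=\prod_{i=1}^s(\nu-2i)^{-1}$. Hence $\|\hat P\|_{op}$ has bounded $L^s$-norm. Hölder's inequality proves the first bound. Denote its right side by $\kappa$.

*Conditional centering.* Let $X$ be the stacked $n_1\times N$ data matrix, and let $X_{-j}$ omit column $j$. Regress $X_j$ on the other columns in $A$. This regression is correctly specified given $X_{-j}$. Its coefficient estimates $\hat b_k$ have conditional means $-\omega_{jk}/\omega_{jj}$, and are conditionally independent of the residual sum of squares $\mathrm{RSS}\sim\chi^2_\nu/\omega_{jj}$.

Since $\hat P_{jj}=n_1/\mathrm{RSS}$ and $\hat P_{jk}=-n_1\hat b_k/\mathrm{RSS}$ for $k\ne j$, we get $\mathbb E(T_{jk}\mid X_{-j})=\omega_{jk}$.

Next, put $Y=X\Omega$, so that $(\Omega W\Omega)_{jk}=Y_j^TY_k/n_1-\omega_{jk}$. The vector $Y_j\sim\mathcal N(0,\omega_{jj}I)$ is independent of $X_{-j}$, and $Y_k-(\omega_{jk}/\omega_{jj})Y_j$ is a function of $X_{-j}$. So this term is also conditionally centered. By symmetry,

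$$\mathbb E(R_{jk}\mid X_{-j})=\mathbb E(R_{jk}\mid X_{-k})=0,\qquad R_{jk}\text{ depends only on the columns in }A_{jk}. \tag{17}$$

*Adjacent or equal pairs.* Consider the pairs $j\le k$ with $k\in\mathcal N_j$. Say that two pairs conflict if the first index of one belongs to the set $A$ of the other. Each pair conflicts with at most $4(d+1)^2$ others, so the pairs split into $O(d^2)$ classes without conflicts.

Within the class of $(j,k)$, all other terms are functions of $X_{-j}$. By (17), inequality (9) applies term by term. Summing over the classes with the Cauchy–Schwarz inequality bounds the $L^r$-norm of this part of $\langle G,R\rangle$ by $Cd\,r^{1/2}\kappa\|G\|_F$.

*Non-adjacent pairs.* Let $I$ be an independent set of nodes. For $j,k\in I$ we have $A_{jk}\cap I=\{j,k\}$. Consider a sum $\sum_{k\in I}\sum_{j\in I,\,j<k}a_{jk}R_{jk}$ over pairs within blocks.

The outer terms preceding $k$ are functions of $X_{-k}$. For fixed $k$, the inner terms preceding $j$ are functions of $X_{-j}$. Two applications of (9) and (17) bound the $L^r$-norm of the sum by $r\kappa(\sum a_{jk}^2)^{1/2}$.

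We average over a random $I$, as in standard decoupling arguments [5]. Mark each node independently with probability $1/(2d+1)$, and let $I$ consist of the marked nodes with no marked neighbor. Two distinct non-adjacent nodes both lie in $I$ with probability $\pi_{jk}\ge c/d^2$.

The sum of $G_{jk}R_{jk}$ over non-adjacent pairs is the expectation over $I$ of the preceding sum with $a_{jk}=G_{jk}/\pi_{jk}$. By the Minkowski and Jensen inequalities, its $L^r$-norm is at most

$$r\kappa\Big(\sum G_{jk}^2/\pi_{jk}\Big)^{1/2}\le Cd\,r\kappa\|G\|_F .$$

This completes the proof. □

**Proof of Theorem 4:** The choice of $n_0$ gives $n_0=o(n)$ and $d^2\log(nN)=o(n_0)$. Apply (8) and the first bound of Lemma 2 to the pilot sample. With probability tending to one, the pilot precision matrix before truncation has operator-norm error at most

$$C(d+1)\Big[\Big\{\frac{\log(nN)}{n_0}\Big\}^{1/2}+\frac{d+\log(nN)}{n_0}\Big]=o(1).$$

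By Weyl's inequality, truncation at most doubles this error. Thus $\|\tilde\Sigma-\Sigma\|_{op}=o(1)$ on an event $\mathcal G$ of probability tending to one. The eigenvalues of $\tilde\Sigma$ always lie in $[1/K,K]$.

Condition on the pilot sample, and let $\tilde\Pi$ be $\Pi$ with $\tilde\Sigma$ in place of $\Sigma$. Then $\tilde\Omega=\tilde\Pi(\tilde\Sigma T\tilde\Sigma)$ and $\Omega=\tilde\Pi(\tilde\Sigma\Omega\tilde\Sigma)$. With $G=\tilde\Sigma(\tilde\Pi F)\tilde\Sigma$,

$$\langle F,\tilde\Omega-\Omega\rangle=\langle G,T-\Omega\rangle=-\langle\Omega G\Omega,W\rangle+\langle G,R\rangle. \tag{18}$$

Both terms have conditional mean zero, and $G$ is bounded. This proves (a).

For symmetric $B$, the map $P\mapsto\mathrm{tr}(BPBP)$ is increasing and homogeneous of degree two on positive semidefinite matrices. By (2), the ratio $\tilde v(F)/v(F)$ therefore always lies in $[K^{-4},K^4]$. It is $1+o(1)$ on $\mathcal G$, uniformly in $F$. Moreover,

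$$\tilde v(F)=\frac2n\mathrm{tr}(G\tilde\Sigma^{-1}G\tilde\Sigma^{-1}),\qquad\text{so}\qquad\|G\|_F^2\le Cn\,v(F).$$

The first term of (18) has conditional variance $2\,\mathrm{tr}(G\Omega G\Omega)/n_1$. By the same monotonicity, its ratio to $v(F)$ is always bounded and is $1+o(1)$ on $\mathcal G$. This term is an average of $n_1$ independent copies of a centered Gaussian quadratic form, whose kurtosis is at most $15$. The Berry–Esseen theorem therefore applies uniformly.

By Lemma 2 with $r=2$, the second term of (18) has conditional second moment at most $Cd^4v(F)/n=o(v(F))$. Averaging over the pilot sample proves (b).

For (c), let $F$ pick out an entry in a cluster of size $s$. By (2), $v(F)\le C/(ns)$, and hence $\|G\|_F\le Cs^{-1/2}$. Take $r$ to be a multiple of $\log(nN)$. By (8), Lemma 2 and the additional condition, the $L^r$-norm of (18) is at most

$$Cs^{-1/2}\big\{(r/n)^{1/2}+d\,r(d+r)/n\big\}\le Cs^{-1/2}\varepsilon .$$

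Markov's inequality and a union bound over at most $N^2$ entries complete the proof. □

**Proof of Corollary 1:** We follow [3]. By (8), $\|S-\Sigma\|_{\max}\le C_0\varepsilon$ with probability tending to one. Every column of $\Omega_l$ has $L_1$-norm at most $M$, so on this event it is feasible for (5). The solution $x$ therefore has $\|x\|_1\le M$, and

$$\|x-\Omega_le_j\|_\infty\le M\|\Sigma_lx-e_j\|_\infty\le M(\lambda+C_0\varepsilon M)=\tau .$$

Since $\eta>4\tau$, every declaration in Step 2 is correct. Algorithms 1 and 2 then have the same output. □

## References

[1] T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *The Annals of Statistics*, 1:135–141, 1973.

[2] P. J. Bickel. On adaptive estimation. *The Annals of Statistics*, 10:647–671, 1982.

[3] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

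[4] P. Danaher, P. Wang, and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society: Series B*, 76:373–397, 2014.

[5] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[6] J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42:819–849, 2014.

[7] J. Guo, E. Levina, G. Michailidis, and J. Zhu. Joint estimation of multiple graphical models. *Biometrika*, 98:1–15, 2011.

[8] O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela. On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532, 2016.

[9] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205–1229, 2015.

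[10] C. Lam and J. Fan. Sparsistency and rates of convergence in large covariance matrix estimation. *The Annals of Statistics*, 37:4254–4278, 2009.

[11] H. Li, B. G. Lindsay, and R. P. Waterman. Efficiency of projected score methods in rectangular array asymptotics. *Journal of the Royal Statistical Society: Series B*, 65:191–208, 2003.

[12] X. Li and Z. Li. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

[13] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *The Annals of Statistics*, 45:2455–2482, 2017.

[14] Z. Meng, D. Wei, A. Wiesel, and A. O. Hero. Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. *IEEE Transactions on Signal Processing*, 62:5425–5438, 2014.

[15] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

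[16] P. Oswald. A counterexample concerning the $L_2$-projector onto linear spline spaces. *Mathematics of Computation*, 77:221–226, 2008.

[17] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16:356–366, 1988.

[18] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

[19] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43:991–1026, 2015.

[20] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

[21] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515, 2008.

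[22] A. Wiesel, Y. C. Eldar, and A. O. Hero. Covariance estimation in decomposable Gaussian graphical models. *IEEE Transactions on Signal Processing*, 58:1482–1492, 2010.

[23] S. Yang, Z. Lu, X. Shen, P. Wonka, and J. Ye. Fused multiple graphical lasso. *SIAM Journal on Optimization*, 25:916–943, 2015.

[24] Y. Zhu, X. Shen, and W. Pan. Structural pursuit over multiple undirected graphs. *Journal of the American Statistical Association*, 109:1683–1696, 2014.
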